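# DIMENSION BOUNDS FOR SUPER EFFICIENT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the size of the set of points that are super efficient with a prescribed constant $M$, with no assumption on the feasible set. In $\ell_p^n$ with the usual order, the least $M$ for which this set can have Hausdorff dimension at least $n-k$, where $1\le k<n$, is $(n/k)^{1-1/p}$ up to absolute constants. For Geoffrion's trade-off bound it is exactly $n/k-1$ when $k$ divides $n$. In a Banach space, a nonzero closed pointed convex cone has no bounded base if and only if every super efficient set stays meagre after any compact set of finite box dimension is added to it. An example shows that no weaker bound on the covering numbers of the compact set suffices for all such cones.

## 0. INTRODUCTION

A decision maker with several criteria usually rejects a decision if a large gain can be bought from it at a negligible loss. Geoffrion's proper efficiency expresses this by a bound $M$ on the ratio of gain to loss [Geoffrion 1]. Borwein and Zhuang's *super efficiency* does the same in any ordered normed space. They proved that if the ordering cone of a Banach space has a closed bounded base, then the super efficient points of a weakly compact set are dense among its efficient points [Borwein-Zhuang 2, Theorem 4.2].

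Their approximation lets $M$ grow without limit, and it needs the bounded base. Examples show that without such a base, existence [Borwein-Zhuang 1] and density [Daniilidis et al.] can fail for particular sets. One may still hope that some well-shaped set has many super efficient points, and with a moderate constant.

The closest general bounds that we know concern antichains. An antichain in $[0,1]^n$ has Hausdorff dimension at most $n-1$ and $(n-1)$-dimensional measure at most $n$ [Engel et al.], and this measure is attained [Janzer 1]. Projection inequalities for other cone orders are studied in [Dong-Mu]. We know of no earlier bound for arbitrary sets that uses $M$ to go below dimension $n-1$.

In this note we prove such bounds. If the points of a set in $\ell_p^n$ that are super efficient with constant $M$ have dimension at least $n-k$, for an integer $1\le k<n$, then
$$M\ \ge\ \tfrac1{12}\,(n/k)^{1-1/p}.$$
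This is sharp up to the numerical factor. The points that satisfy Geoffrion's condition with bound $M\ge1$ have dimension at most
$$n-\frac{n}{M+1},$$
which is attained whenever $M+1$ is an integer dividing $n$. Thus, for $p>1$, a fixed constant costs a fixed proportion of all the dimensions.

Both results come from a volume estimate that holds for every cone with a monotone norm. The same estimate shows that in a Banach space whose cone has no bounded base, the super efficient points of *every* set have infinite codimension, in a sense made precise in §4. In §5 we construct an example showing that this statement is best possible.

## 1. PRELIMINARIES

Throughout, $X$ is a real normed space with closed unit ball $B$, ordered by a closed convex pointed cone $S\ne\{0\}$. We write $d(x,A)$ for the distance from $x$ to $A$, $\dim$ for Hausdorff dimension, and $E(C,S)$ for the set of minimal points of $C$. The norm is *$S$-monotone* if $0\le_S x\le_S y$ implies $\|x\|\le\|y\|$.

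**Definition 1.1.** For $C\subset X$ and $M>0$, let $SE_M(C,S)$ be the set of $x\in C$ such that
$$\|c-x\|\le M\,d(c-x,-S)\qquad\text{for all }c\in C. \tag{1.1}$$
A set $A$ is an *$M$-antichain* if $SE_M(A,S)=A$.

Condition (1.1) says that $c-x\le_S y$ implies $\|c-x\|\le M\|y\|$. Hence $SE(C,S):=\bigcup_M SE_M(C,S)$ is the super efficient set of [Borwein-Zhuang 2]. Each $SE_M(C,S)$ is an $M$-antichain. Subsets, translates and closures of $M$-antichains are $M$-antichains. An $M$-antichain with two distinct points has $M\ge1$.

In a normed lattice, $d(y,-S)=\|y^+\|$. In particular, for $X=\ell_\infty^n$, $S=\mathbb R^n_+$ and $M\ge1$, condition (1.1) is Geoffrion's: whenever $c_i<x_i$, there is $j$ with $x_i-c_i\le M(c_j-x_j)$.

We measure the width of $S$ by the numbers
$$\beta_m:=\sup\Big\{\frac{m}{\|s_1+\dots+s_m\|}\ \Big|\ s_i\in S,\ \|s_i\|=1\Big\},\qquad \beta:=\sup_m\beta_m .$$
Repetitions among the $s_i$ are allowed. For an $S$-monotone norm, $1\le\beta_m\le m$. The following proposition is standard (compare [Borwein-Zhuang 2, Propositions 2.9 and 3.4]).

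**Proposition 1.2.** *The cone $S$ has a bounded base if and only if $\beta<\infty$. In that case $\beta$ is the least norm of a functional $\phi\in X^*$ with $\phi(s)\ge\|s\|$ on $S$. The kernel of such a functional of least norm is a $(\beta+1)$-antichain.*

*Proof.* Separating a bounded base from $0$ and rescaling gives a functional with $\phi(s)\ge\|s\|$ on $S$. Any such functional gives the bounded base $S\cap\phi^{-1}(1)$ and satisfies $\beta\le\|\phi\|$.

Conversely, $1/\beta$ is the distance from $0$ to the convex hull of the unit vectors of $S$. If it is positive, separation provides such a $\phi$ with $\|\phi\|=\beta$. If $\phi(y)=0$ and $y=z-s$ with $s\in S$, then $\|s\|\le\phi(s)=\phi(z)\le\beta\|z\|$. So $\|y\|\le(\beta+1)\|z\|$. $\square$

## 2. A VOLUME ESTIMATE

In this section the norm is $S$-monotone and $A$ is a nonempty $M$-antichain. Define
$$u(x):=d(x,A+S),\qquad v(x):=d(x,A-S).$$
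Both functions are 1-Lipschitz. With respect to $\le_S$, the function $u$ is nonincreasing and $v$ is nondecreasing. For $\sigma\in S$ put
$$g_\sigma(x):=\max\{u(x),\,v(x+\sigma)\},\qquad g:=g_0 .$$
Thus $g_\sigma(x)$ is small when the order interval from $x$ to $x+\sigma$ nearly fits between two points of $A$. The first lemma says that only short intervals can do so.

**Lemma 2.1.** *For $x\in X$ and $\sigma,s\in S$:*

1. $\|\sigma\|\le2(M+1)\,g_\sigma(x)$;
2. $g(x)\le d(x,A)\le(2M+3)\,g(x)$;
3. $g(x)\le g_\sigma(x)$ *and* $g_{\sigma+s}(x)\le\max\{g_\sigma(x),g_\sigma(x+s)\}$.

*Proof.* Let $t>g_\sigma(x)$. Write
$$x=a+s'+y,\qquad x+\sigma=a'-s''+y',$$
with $a,a'\in A$, $s',s''\in S$ and $\|y\|,\|y'\|<t$. Then
$$s'+\sigma+s''=(a'-a)+(y'-y).$$
Hence $a-a'\le_S y'-y$, and so $\|a-a'\|\le2Mt$. It follows that $\|s'+\sigma+s''\|\le2(M+1)t$. By monotonicity the same bound holds for $\|\sigma\|$ and $\|s'\|$.

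This proves (1). It also gives $\|x-a\|\le(2M+3)t$, which for $\sigma=0$ is the upper bound in (2). The lower bound holds because $A\subset A\pm S$.

The first part of (3) holds because $v$ is nondecreasing. The second holds because $u(x)\le g_\sigma(x)$ and $v(x+s+\sigma)\le g_\sigma(x+s)$. $\square$

Now fix unit vectors $s_1,\dots,s_N\in S$, and put
$$\bar s:=\frac1N\sum_{j=1}^N s_j,\qquad b:=\frac1{\|\bar s\|}.$$
Let $Y$ be a finite dimensional subspace containing the $s_j$, with a Lebesgue measure $\operatorname{vol}$. We write $\partial_j$ for the derivative in the direction $s_j$. The set $A$ need not lie in $Y$.

**Lemma 2.2.** *For each $\sigma\in S$ and almost every $x\in Y$,*
$$\frac1N\sum_{j=1}^N|\partial_jg_\sigma(x)|\le\frac1b .$$

*Proof.* By Rademacher's theorem, the restrictions to $Y$ of $u$, $v(\cdot+\sigma)$ and $g_\sigma$ are all differentiable at almost every $x\in Y$. At such a point, $g_\sigma$ touches one of the other two functions from above, so it has the same derivative as that function. The numbers $\partial_jg_\sigma(x)$ are therefore all nonpositive or all nonnegative. The mean of their absolute values is then the absolute value of the derivative in the direction $\bar s$. This is at most $\|\bar s\|$, since $g_\sigma$ is 1-Lipschitz. $\square$

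We can now prove the main estimate. Its first half compares a set with its projections along positive directions, as is done for antichains in [Engel et al.]. We apply the comparison to neighbourhoods of $A$ and integrate over the scale, as one does with an isoperimetric inequality. The second half chooses many positive steps in succession, and it is this that gives the right exponent in $\ell_p$.

**Theorem 2.3.** *Let the norm be $S$-monotone, and let $b$ and $Y$ be as above. Let $\kappa$ be one of the numbers*
$$\text{(a)}\quad\frac b{M+1},\qquad\qquad\text{(b)}\quad m\Big(\frac{b}{3(M+1)\beta_m}-1\Big),\quad m=1,2,\dots$$
*For every $R>0$ there is a constant $c$ such that every nonempty $M$-antichain $A\subset RB$ satisfies*
$$\operatorname{vol}\{x\in Y\mid d(x,A)<t\}\le c\,t^{\kappa}\qquad(0<t\le1). \tag{2.1}$$

*Proof.* Put $V(t):=\operatorname{vol}\{x\in Y\mid g(x)<t\}$. By Lemma 2.1(2), it suffices to bound $V(t)$, and
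$$g(x)\ge\frac{\|x\|-R}{2M+3}. \tag{2.2}$$
So $V$ is finite, and $V(1)$ is bounded independently of $A$. In particular we may assume $\kappa>0$.

(a) Fix $0<t<t'$, an index $j$ and a point $x\in Y$. Let $h(r):=g(x+rs_j)$, and suppose that $\{h<t\}$ is nonempty. If $r<r'$ belong to this set, then
$$g_{(r'-r)s_j}(x+rs_j)<t.$$
By Lemma 2.1(1), the set $\{h<t\}$ therefore has length at most $2(M+1)t$.

The Lipschitz function $h$ tends to infinity in both directions, so it crosses the interval $(t,t')$ at least twice. Hence $\int_{\{t<h<t'\}}|h'|\ge2(t'-t)$, and
$$\operatorname{length}\{h<t\}\le\frac{(M+1)t}{t'-t}\int_{\{t<h<t'\}}|h'| .$$
This also holds when $\{h<t\}$ is empty. Integrate over the lines parallel to $s_j$, average over $j$, and apply Lemma 2.2. We obtain
$$V(t)\le\frac{(M+1)t}{b\,(t'-t)}\,\big(V(t')-V(t)\big).$$
Equivalently, $V(\theta t)\ge(1+\kappa(\theta-1))V(t)$ for all $\theta>1$. Given $T>t$, apply this $L$ times with $\theta=(T/t)^{1/L}$ and let $L\to\infty$. The result is
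$$V(t)\le(t/T)^{\kappa}\,V(T)\qquad(0<t\le T). \tag{2.3}$$
Taking $T=1$ proves (2.1).

(b) For $\lambda>0$ and $\sigma\in S$ define
$$Z(\lambda,\sigma):=\int_Ye^{-\lambda g_\sigma(x)}\,dx .$$
This is finite by (2.2) and Lemma 2.1(3). Put $r:=b/\lambda$. We claim that for every $\sigma\in S$ there is $j$ with
$$Z(\lambda,\sigma+rs_j)\ge\tfrac12Z(\lambda,\sigma). \tag{2.4}$$

Let $\rho:=e^{-\lambda g_\sigma}$. By Lemma 2.2, some $j$ satisfies $\int_Y|\partial_j\rho|\le(\lambda/b)Z(\lambda,\sigma)$. For this $j$,
$$\int_Y|\rho(x+rs_j)-\rho(x)|\,dx\le r\int_Y|\partial_j\rho|\le Z(\lambda,\sigma).$$
Lemma 2.1(3) and translation invariance now give
$$\begin{aligned}Z(\lambda,\sigma+rs_j)&\ge\int_Y\min\{\rho(x),\rho(x+rs_j)\}\,dx\\&=Z(\lambda,\sigma)-\frac12\int_Y|\rho(x+rs_j)-\rho(x)|\,dx .\end{aligned}$$
This proves (2.4).

Starting from $0$, apply (2.4) $m$ times. We obtain $\sigma=r(s_{j_1}+\dots+s_{j_m})$ with
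$$Z(\lambda,\sigma)\ge2^{-m}Z(\lambda,0),\qquad\|\sigma\|\ge\frac{bm}{\lambda\beta_m}.$$
On the other hand, Lemma 2.1(1) and (3) show that
$$g_\sigma\ge\frac g2+\frac{\|\sigma\|}{4(M+1)}.$$
Since $e^{1/4}>2^{1/3}$, it follows that
$$Z(\lambda,0)\le2^m\exp\Big(-\frac{bm}{4(M+1)\beta_m}\Big)Z(\lambda/2,0)\le2^{-\kappa}Z(\lambda/2,0).$$
Therefore $Z(2^i,0)\le2^{-\kappa i}Z(1,0)$ for all integers $i\ge0$. If $2^{-i-1}<t\le2^{-i}$, then
$$V(t)\le e\,Z(2^i,0)\le e\,(2t)^\kappa Z(1,0).$$
By (2.2), $Z(1,0)$ is bounded independently of $A$. $\square$

## 3. LOWER BOUNDS FOR THE CONSTANT

In finite dimensions we may take $Y=X$, and the volume estimate becomes a bound on dimension.

**Theorem 3.1.** *Let $X$ have dimension $n$ and an $S$-monotone norm. Let $C$ be any subset of $X$ with $SE_M(C,S)\ne\varnothing$. Then*
$$\dim SE_M(C,S)\le n-\frac{\beta}{M+1}. \tag{3.1}$$
*If $\dim SE_M(C,S)\ge n-k$ for a positive integer $k$, then*
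$$M+1\ge\max\Big\{\frac\beta k,\ \frac{\beta}{6\beta_k}\Big\}. \tag{3.2}$$

*Proof.* Apply Theorem 2.3 with $Y=X$ to a nonempty bounded subset $A$ of $SE_M(C,S)$. By (2.1), a $2t$-separated subset of $A$ has $O(t^{\kappa-n})$ points. So $A$ has upper box dimension at most $n-\kappa$. Taking a countable union gives $\dim SE_M(C,S)\le n-\kappa$.

The number $b$ can be chosen arbitrarily close to $\beta$. Choice (a) then gives (3.1), and hence the first bound in (3.2). Choice (b) with $m=k$ gives
$$k\ge k\Big(\frac{\beta}{3(M+1)\beta_k}-1\Big),$$
which is the second bound. $\square$

Together with Proposition 1.2, this shows that for every monotone norm the threshold at which dimension $n-1$ becomes possible lies between $\beta-1$ and $\beta+1$. For the Pareto order, the next example matches (3.2) in every codimension. For the rest of this section $S=\mathbb R^n_+$, $1\le p\le\infty$ and $1/p+1/q=1$.

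**Example 3.2.** Let $1\le k<n$. Divide the coordinates of $\ell_p^n$ into $k$ nonempty blocks of size at most $l:=\lceil n/k\rceil$. Let $H$ be the subspace of vectors whose sum over each block is zero. It has dimension $n-k$.

The restriction $y$ of a vector of $H$ to a block has at most $l-1$ positive coordinates. So
$$\|y^-\|_p\le\|y^-\|_1=\|y^+\|_1\le(l-1)^{1/q}\|y^+\|_p .$$
Combining the blocks gives $\|z^-\|_p\le(l-1)^{1/q}\|z^+\|_p$ for all $z\in H$. Thus $H$ is an $M$-antichain with $M=1+(l-1)^{1/q}$. When $p=\infty$ we may take $M=l-1$. The same holds for the compact convex set $H\cap B$. $\square$

**Theorem 3.3.** *For integers $1\le k<n$, let $M_p(n,k)$ be the infimum of the numbers $M$ such that $\dim SE_M(C,\mathbb R^n_+)\ge n-k$ for some $C\subset\ell_p^n$. Then*
$$\frac1{12}\Big(\frac nk\Big)^{1/q}\le M_p(n,k)\le2\Big(\frac nk\Big)^{1/q}\qquad(1\le p\le\infty),$$
*and*
$$\frac nk-1\le M_\infty(n,k)\le\Big\lceil\frac nk\Big\rceil-1 .$$

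*Proof.* The upper bounds follow from Example 3.2, because $l-1<n/k$.

The unit vector basis shows that $\beta\ge n^{1/q}$, and the functional $\sum_ix_i$ shows that equality holds. For $p<\infty$, nonnegative vectors satisfy $\|\sum s_i\|_p^p\ge\sum\|s_i\|_p^p$. Hence $\beta_k\le k^{1/q}$, which is also true for $p=\infty$.

A set of dimension at least $n-k$ has more than one point, so $M\ge1$ and $M+1\le2M$. Both lower bounds now follow from (3.2). $\square$

This limits the constants in the density theorem of Borwein and Zhuang, whatever the shape of the feasible set.

**Corollary 3.4.** *Let $C\subset\ell_p^n$, and let $1\le k<n$ be an integer. Suppose that $M<\frac1{12}(n/k)^{1/q}$, or that $p=\infty$ and $M<n/k-1$. Then the closure of $SE_M(C,\mathbb R_+^n)$ has dimension less than $n-k$. In particular, $SE_M(C,\mathbb R_+^n)$ is not dense in $E(C,\mathbb R^n_+)$ if the latter has dimension at least $n-k$.*

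*Proof.* The closure is an $M$-antichain, so Theorem 3.3 applies to it. $\square$

The estimate is also effective for finite problems.

**Corollary 3.5.** *Let $C\subset\{1,\dots,L\}^n$ and $M\ge1$. At most*
$$L^n\,(4M/L)^{n/(M+1)}$$
*points of $C$ satisfy Geoffrion's condition with bound $M$. If $M+1$ is an integer dividing $n$, the exponent of $L$ cannot be lowered.*

*Proof.* We may assume that $L\ge M$ and that $A:=SE_M(C,\mathbb R^n_+)\subset\ell_\infty^n$ is nonempty. Use (2.3) with the unit vector basis, so that $\kappa=n/(M+1)$.

The open unit cubes centred at the points of $A$ are disjoint, so $|A|\le V(1/2)$. Also $\{g<T\}\subset(1-T,L+T)^n$. Taking $T=L/(2M)$ gives
$$|A|\le(M/L)^\kappa L^n(1+1/M)^n\le L^n(4M/L)^\kappa,$$
because $(1+1/M)^{M+1}\le4$.

For the last assertion, use blocks of size $M+1$ and fix the sum in each block at its most frequent value. This leaves at least $L^n((M+1)L)^{-\kappa}$ grid points. They lie in a translate of the subspace of Example 3.2. $\square$

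## 4. CONES WITHOUT A BOUNDED BASE

When $S$ has no bounded base we have $\beta=\infty$, and (3.1) suggests that super efficient sets have infinite codimension. We make this precise by adding sets of finite dimension to them.

Let $\operatorname{cov}(K,t)$ be the least number of closed balls of radius $t$ that cover a compact set $K$. The set $K$ has *finite box dimension* if $\operatorname{cov}(K,t)=O(t^{-D})$ as $t\to0$, for some $D$.

A subset of a Banach space is *Haar null* if it lies in a Borel set all of whose translates are null for one compactly supported Borel probability measure. Haar null sets have empty interior, and countable unions of them are Haar null [Christensen 1], [Hunt et al.].

The next lemma needs no monotonicity or normality assumption.

**Lemma 4.1.** *Let $X$ be a Banach space, and suppose that $S$ has no bounded base. Given $M>0$ and a positive integer $L$, there is a finite dimensional subspace $Y$ with the following property. For each $R$ there is $c$ such that (2.1) holds with $\kappa=L$ for all nonempty $M$-antichains $A\subset RB$.*

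*Proof.* Put
$$|||x|||:=\max\{d(x,S),d(x,-S)\}\le\|x\|.$$
This is a norm because $S$ is closed, convex and pointed. It is $S$-monotone because it equals $d(x,-S)$ on $S$.

Suppose first that the two norms are equivalent. Then there is $M'$ such that every $M$-antichain is an $M'$-antichain for $|||\cdot|||$. By Proposition 1.2, we can choose unit vectors for this norm with $b\ge L(M'+1)$. Theorem 2.3(a) gives the result.

Suppose now that the norms are not equivalent. Then they are not equivalent on any closed subspace $W$ of finite codimension. Otherwise $W$ would be complete, hence closed, for both norms. The space $X$ would then be the topological direct sum of $W$ and a finite dimensional space for both norms, making them equivalent.

We use a standard selection argument from [Kato 1]. Choose successively $y_1,\dots,y_L\in X$ and $\phi_1,\dots,\phi_L\in X^*$ with
$$\|y_i\|=\|\phi_i\|=\phi_i(y_i)=1,\qquad\phi_j(y_i)=0\quad(j<i),\qquad|||y_i|||\le\frac{2^{-L}}{2M}.$$
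If $y=\sum c_iy_i$, applying $\phi_j$ gives $|c_j|\le\|y\|+\sum_{i<j}|c_i|$. So $\sum|c_i|\le2^L\|y\|$. The span $Y$ of the $y_i$ therefore has dimension $L$, and $|||y|||\le\|y\|/(2M)$ on $Y$.

Let $x,x'\in Y$ lie within distance $t$ of $a,a'\in A$, respectively. By (1.1),
$$\|x-x'\|\le M\,|||a-a'|||+2t\le M\,|||x-x'|||+2(M+1)t\le\tfrac12\|x-x'\|+2(M+1)t .$$
The set in (2.1) thus has diameter at most $4(M+1)t$, and its volume is $O(t^L)$. $\square$

We combine this with the covering argument used in embedding theorems for sets of finite box dimension [Sauer et al.].

**Theorem 4.2.** *Let $X$ be a Banach space and $S\ne\{0\}$ a closed convex pointed cone. The following are equivalent:*

1. *$S$ has no bounded base;*
2. *$SE(C,S)+K$ is meagre for every $C\subset X$ and every compact $K$ of finite box dimension;*
3. *$SE(C,S)+K$ is Haar null for all such $C$ and $K$.*

*Proof.* If $S$ has a bounded base, let $C$ be the hyperplane of Proposition 1.2 and let $K$ be a segment transversal to it. Then $SE(C,S)+K$ has nonempty interior, so (2) and (3) fail.

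Assume (1), and let $\operatorname{cov}(K,t)=O(t^{-D})$. For each positive integer $M$, let $A_M$ be the closure of $SE_M(C,S)\cap MB$. The closed sets $A_M+K$ cover $SE(C,S)+K$. Fix $M$ with $A_M\neq\varnothing$, and take $Y$ from Lemma 4.1 with $L>D$.

Let $z\in X$. Cover $K$ by $O(t^{-D})$ balls of radius $t\le1/2$ that meet $K$. Each point of $(A_M+K+z)\cap Y$ is at distance less than $2t$ from $A_M+w+z$ for one of the centres $w$. These translates are $M$-antichains lying in a fixed ball. Hence
$$\operatorname{vol}\big((A_M+K+z)\cap Y\big)=O(t^{L-D}).$$
Letting $t\to0$ shows that this volume is zero for every $z$.

Thus $A_M+K$ is Haar null, as witnessed by normalized Lebesgue measure on $B\cap Y$. Being closed, it is also nowhere dense. Taking the union over $M$ proves (2) and (3). $\square$

For example, the positive cone of $\ell_p$ has $\beta=\infty$ when $1<p\le\infty$. Given any set $C$ in such a space and any finite dimensional subspace $F$, a generic translate of $F$ contains no super efficient point of $C$.

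## 5. SHARPNESS OF THE COVERING CONDITION

It is natural to ask whether Theorem 4.2 holds for all compact $K$. It does not, and it fails as soon as the exponent in the covering condition is allowed to grow, however slowly.

**Theorem 5.1.** *Let $\alpha(t)\to\infty$ as $t\downarrow0$. There are a separable Banach lattice $X$ whose positive cone $S$ has no bounded base, a closed bounded set $C$ and a compact set $K$ such that*
$$SE_{132}(C,S)=C,\qquad B\subset C+K,\qquad\operatorname{cov}(K,t)\le t^{-\alpha(t)}\ \text{ for all small }t .$$

*Proof.* The idea is to make a few nonlinear monotone functionals do the work of the missing base down to a very small scale. The set $C$ is defined by restricting their values to grids.

*Step 1: the space.* Put $N_1:=4$, $D_0:=1$ and $\gamma_0:=1$. Given $N_1,\dots,N_i$, let $D_i:=N_1\cdots N_i$. Choose an integer $N_{i+1}>N_i$ so large that the numbers
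$$\eta_i:=\frac{48D_i}{N_{i+1}},\qquad\gamma_i:=D_i\eta_i$$
satisfy
$$\gamma_i\le\gamma_{i-1}/2,\qquad\alpha(t)\ge2(2+D_1+\dots+D_i)\quad\text{for }0<t\le4\gamma_i. \tag{5.1}$$
Define $p_i\in(1,2]$ by $N_i^{1-1/p_i}=2$. The sequence $(p_i)$ decreases.

Give each set $\{1,\dots,N_i\}$ its uniform probability measure. Let $G_i$ be the space of real functions on $\prod_j\{1,\dots,N_j\}$ that depend only on the first $i$ variables. It has dimension $D_i$, and $G_0$ consists of the constants.

On $G:=\bigcup_iG_i$ we use a mixed norm, in the sense of [Benedek-Panzone]. For $x\in G_J$, take the $L_{p_J}$ norm in variable $J$, then the $L_{p_{J-1}}$ norm in variable $J-1$, and so on down to variable $1$. The result does not depend on $J$ and is a lattice norm. For $h\in G_i$, let $|h|_1$ be the sum of the absolute values of its $D_i$ entries. Then
$$\|h\|\le\|h\|_\infty\le|h|_1\le D_i\|h\| . \tag{5.2}$$

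Let $\overline G$ be the completion of $G$, and let $W$ be the $\ell_1$-sum of the spaces $(G_i,|\cdot|_1)$ for $i\ge0$. Set
$$X:=\overline G\oplus_1W\oplus_1\mathbb R ,$$
with its natural order.

The constant function $1\in G$ is the sum of $D_i$ indicator functions, each of norm $\prod_{j\le i}N_j^{-1/p_j}$. Their norms add up to $2^i$. So no functional satisfies $\phi(s)\ge\|s\|$ on $S$, and $S$ has no bounded base.

*Step 2: the functionals.* Fix $i\ge0$, and write $p:=p_{i+2}$ and $N:=N_{i+2}$. For $x\in G$, let $T_ix\in G_i$ be the mixed norm of $x$ in the variables $i+1,i+2,\dots$, with the exponent $p_{i+1}$ replaced by $1$. The $L_1$ and $L_{p_{i+1}}$ norms on $N_{i+1}$ points differ by a factor of at most $2$. Hence
$$\|T_ix\|\le\|x\|\le2\|T_ix\| . \tag{5.3}$$
Define
$$F_ix:=T_i(x^+)-T_i(x^-).$$
The map $F_i:G\to G_i$ is 2-Lipschitz for the norm of $G$. We claim that for $x,x'$ in the unit ball of $G$,
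$$\|x-x'\|\le33\,\|(x-x')^+\|+16\,\|F_ix-F_ix'\|+\frac6{N_{i+2}} . \tag{5.4}$$

All exponents occurring in $T_i$ are at most $p$. For $x\ge0$, the function $(T_ix)^p$ is therefore a mixed quasi-norm of $x^p$ with exponents at most $1$. By the reverse Minkowski inequality, such a quasi-norm is superadditive on nonnegative functions. If $0\le x\le y$, then $y^p\ge x^p+(y-x)^p$. So, pointwise,
$$\big(T_i(y-x)\big)^p\le(T_iy)^p-(T_ix)^p\le p\,(T_iy)^{p-1}(T_iy-T_ix).$$
Now $N^{p-1}=2^p$ and $p2^p\le8$. Considering separately the points where $T_i(y-x)>N^{-1}T_iy$, we find that
$$T_i(y-x)\le8(T_iy-T_ix)+N^{-1}T_iy .$$

For arbitrary $x\le y$, apply this to $0\le x^+\le y^+$ and to $0\le y^-\le x^-$, and add:
$$T_i(y-x)\le8(F_iy-F_ix)+N^{-1}(T_ix+T_iy).$$
By (5.3),
$$\|y-x\|\le16\|F_iy-F_ix\|+2N^{-1}(\|x\|+\|y\|).$$
Finally take $y:=x\vee x'$. Then $\|y\|\le2$ and $y-x'=(x-x')^+$. The triangle inequality and the Lipschitz bound for $F_i$ give (5.4).

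*Step 3: the set $C$.* Let $A$ consist of the points $(x,w,\tau)\in X$, with $x\in G$ and $w=(w_i)_{i\ge0}$, such that:

- $\|x\|\le1$ and $\|w\|\le3$;
- $-\tau$ is the sum of all the entries of $w$;
- $F_0x+w_0=0$;
- for each $i\ge1$, all entries of $F_ix+w_i$ lie in $\eta_i\mathbb Z$.

Let $C$ be the closure of $A$. It is bounded. To prove that it is a 132-antichain, take $z=(x,w,\tau)$ and $z'=(x',w',\tau')$ in $A$, and put
$$\varepsilon:=\|(z-z')^+\|,\qquad\xi:=\|x-x'\|.$$
The entries of $(w-w',\tau-\tau')$ sum to zero, so
$$\|w-w'\|+|\tau-\tau'|\le2\varepsilon . \tag{5.5}$$
It remains to show that $\xi\le130\varepsilon$. We may assume $\xi>\varepsilon$.

Let $i\ge0$ be the least index with $\xi\ge12/N_{i+2}$. We claim that
$$F_ix+w_i=F_ix'+w_i'. \tag{5.6}$$
This is clear if $i=0$. If $i\ge1$, then $\xi<12/N_{i+1}$. By (5.2) and (5.5), corresponding entries of the two sides differ by at most
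$$2D_i\xi+2\varepsilon\le4D_i\xi<\eta_i .$$
Since they lie in $\eta_i\mathbb Z$, they are equal.

From (5.2), (5.5) and (5.6) we get $\|F_ix-F_ix'\|\le2\varepsilon$. Now (5.4) gives $\xi\le65\varepsilon+\xi/2$, as required.

*Step 4: the set $K$.* Define
$$K:=\{(0,w,\tau)\mid\ |w_0|\le2,\ |\tau|\le4,\ \|w_i\|_\infty\le\eta_i\text{ for }i\ge1\}.$$
This set is closed. It lies in $7B$ because $\sum_{i\ge1}\gamma_i\le1$.

Suppose that $4\gamma_{i+1}<t\le4\gamma_i$ with $i\ge1$, and that $t\le1/29$. Deleting the components $w_j$ with $j>i$ moves each point of $K$ by at most $2\gamma_{i+1}<t/2$. The resulting points lie in a ball of radius $7$ in a subspace of dimension $L:=2+D_1+\dots+D_i$. The usual volume bound for coverings, together with (5.1), gives
$$\operatorname{cov}(K,t)\le(1+28/t)^L\le t^{-2L}\le t^{-\alpha(t)} .$$
In particular $K$ is compact.

Let $(x,w,\tau)\in B$ with $x\in G$. Put $w_0':=-F_0x$, so that $|w_0'|\le1$. For $i\ge1$, change each entry of $w_i$ by at most $\eta_i$ to obtain $w_i'$ such that $F_ix+w_i'$ has its entries in $\eta_i\mathbb Z$. Then $\|w'\|\le3$. Let $-\tau'$ be the sum of the entries of $w'$. We have
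$$(x,w',\tau')\in A,\qquad(0,w-w',\tau-\tau')\in K .$$
So the closed set $C+K$ contains a dense subset of $B$, and hence contains $B$. $\square$

## CONCLUSION

Super efficient points can be dense in a large efficient frontier only if their constants are large, and Theorem 3.3 gives the correct order of the constant for the Pareto order in every $\ell_p^n$. Without a bounded base, no feasible set has a super efficient set of finite codimension in the sense of Theorem 4.2. We have not found the exact value of $M_p(n,k)$ in general for $1<p<\infty$. We also do not claim that (3.2) has the right order for every cone when $k$ is large. The cone of positive semidefinite matrices would be a natural case to examine next.
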